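\documentclass[aps,prx,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\mathfrak{Re}}
\newcommand{\im}{\mathfrak{Im}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Proving the gradient formula of Scattering Backpropagation with one comparison inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Physical neural networks can be trained efficiently when the device measures its own gradients. Scattering Backpropagation, introduced by Dal Cin, Marquardt and Wanjura, achieves this for driven nonlinear systems with two experiments. Its error is $\mathcal{O}(g,\beta)$, where $g$ controls the violation of reciprocity and $\beta$ is the strength of the feedback signal. The original proof linearizes the device around its nonlinear steady state and, for optical systems, establishes the approximate reciprocity of that linearization by a series expansion. In this work, we give a shorter proof, which compares the device with an arbitrary linear one. A single inequality, applied once to the feedback signal and once to a parameter shift, yields both the general theorem and the optical learning rules with explicit constants. In the optical case, the only symmetry to be checked is that of the coupling matrix. The same argument shows that the optical error is $\mathcal{O}(g)$ even for finite $\beta$.
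\end{abstract}

\maketitle

\section{Introduction}

Optical hardware is attractive for machine learning because it processes signals quickly and at low energy cost. To train it, one needs the derivative of a cost function with respect to every tunable element, and it is desirable to obtain all of these from a fixed number of experiments.

For linear devices, reciprocity makes this possible. The idea is familiar from the adjoint networks of circuit theory~\cite{director} and underlies the training of photonic meshes~\cite{hughes}, linear scattering networks~\cite{wanjura} and dipole arrays~\cite{tuuva}. For nonlinear systems at a fixed point, the gradient was derived by Almeida and Pineda~\cite{almeida,pineda}. Equilibrium Propagation measures it by a weak nudge when an energy function exists~\cite{ep}, and approximates it for more general vector fields~\cite{vf} and wave systems~\cite{nep}. B\"osch et al.~\cite{bosch} recently derived many of the exact schemes from the adjoint method.

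Lossy nonlinear optical networks are in general only approximately reciprocal. Dal Cin, Marquardt and Wanjura~\cite{sb} showed that two scattering experiments still give all gradients, up to a controlled error. Their result has a general form, which assumes a quasi-symmetry of the Green's function at the steady state (Theorem D.1 of their Supplementary Information). It also has an optical form, for which that quasi-symmetry is proved [their Eqs.~(4) and (5)]. The derivation uses a lemma on the linearized scattering matrix, a lemma on the parameter dependence of the steady state, and an analysis of the inverse Wirtinger Jacobian by two Neumann series.

In this work, we obtain both forms from one elementary lemma. It compares the device with a linear reference system that we are free to choose, and its proof involves no Jacobian, matrix inversion or series. Taking the linearized device as the reference gives the general theorem at full strength. Taking the device with its nonlinearity switched off gives the optical rules. This second reference is exactly reciprocal, so the analysis of quasi-reciprocity is no longer needed.

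\section{Setup}

We use the model of Ref.~\cite{sb} in dimensionless units. The amplitudes $a\in\mathbb{C}^N$ of $N$ modes obey
\begin{equation}\label{eq:optical}
\dot a=-iH(\theta)a-ig\varphi(a)-\sqrt{\kappa}\,a_\inn,\qquad a_\out=a_\inn+\sqrt{\kappa}\,a .
\end{equation}
Here $\kappa=\diag(\kappa_1,\dots,\kappa_N)$ contains the positive external loss rates, and the nonlinearity $\varphi$ need not be holomorphic. The matrix $H$ has diagonal entries $\Delta_j-i(\kappa_j+\kappa_j')/2$, with intrinsic losses $\kappa_j'\ge0$, and real off-diagonal entries $J_{j,\ell}=J_{\ell,j}$. In particular, $H^\T=H$. A steady state $\bar a$ solves
\begin{equation}\label{eq:steady}
H\bar a+g\varphi(\bar a)=i\sqrt{\kappa}\,a_\inn .
\end{equation}
The cost $C$ is a real function of the steady output, and $e\coloneqq\partial C/\partial a_\out$ is its Wirtinger derivative. Throughout, $\theta$ is any one of the real trainable parameters and $H'\coloneqq\partial_\theta H$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal{O}(g,\beta)$ for $\mathcal{O}(|g|+|\beta|)$.

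\section{Outline of the proof}

We first describe the argument for optical systems. Complete statements and proofs are given in Methods.

The inference phase records $\bar a$. The feedback phase adds the error signal $\delta a_\inn=-i\beta e$, which moves the steady state to $\bar a+\beta b$. Both vectors are read from the ports, as $\bar a=\kappa^{-1/2}(a_\out-a_\inn)$ and $b=\kappa^{-1/2}(\delta a_\out-\delta a_\inn)/\beta$. The claim is that $\partial_\theta C\approx-2\re[b^\T H'\bar a]$. For detunings and couplings, this reads
\begin{equation}\label{eq:rules}
\frac{\partial C}{\partial\Delta_j}\approx-2\re[\bar a_jb_j],\qquad
\frac{\partial C}{\partial J_{j,\ell}}\approx-2\re[\bar a_\ell b_j+\bar a_jb_\ell],
\end{equation}
which are Eqs.~(4) and (5) of Ref.~\cite{sb}.

Suppose that an extra drive $w$ on the right-hand side of Eq.~\eqref{eq:steady} displaces the steady state by $z$. Subtracting the two steady-state equations gives
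\begin{equation}\label{eq:subtract}
z-H^{-1}w=-gH^{-1}\bigl[\varphi(\bar a+z)-\varphi(\bar a)\bigr].
\end{equation}
If $\varphi$ has Lipschitz constant $L$, then $z$ equals $H^{-1}w$ up to a relative error $\epsilon=|g|L\|H^{-1}\|$. The error signal is such a drive, with $w=\beta\sqrt{\kappa}\,e$. A shift of $\theta$ by $h$ also acts as such a drive, with $w=-hH'\bar a+o(h)$. Hence $b\approx H^{-1}\sqrt{\kappa}\,e$ and $\partial_\theta\bar a\approx-H^{-1}H'\bar a$. Since $H^{-1}$ is symmetric,
\begin{equation}
\frac{\partial C}{\partial\theta}
=2\re\bigl[(\sqrt{\kappa}\,e)^\T\partial_\theta\bar a\bigr]
\approx-2\re\bigl[(\sqrt{\kappa}\,e)^\T H^{-1}H'\bar a\bigr]
\approx-2\re\bigl[b^\T H'\bar a\bigr].
\end{equation}
Each approximation costs $\mathcal{O}(\epsilon)$, and neither requires $\beta$ to be small.

\section{General formulation of the result}

\subsection{Driven systems with linear ports}

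The general theorem concerns systems
\begin{equation}\label{eq:general}
\dot\xi=F_\theta(\xi)-\Pi\,\xi_\inn,\qquad \xi_\out=\Gamma\xi_\inn+\Sigma\,\xi,
\end{equation}
with $\Pi$ and $\Sigma$ invertible. At a steady state $\bar\xi$, we abbreviate
\begin{equation}
f\coloneqq\frac{\partial F_\theta}{\partial\theta}(\bar\xi),\qquad
c\coloneqq\Sigma^\dagger\frac{\partial C}{\partial\xi_\out^*},\qquad
G\coloneqq\nabla_\xi F_\theta(\bar\xi)^{-1}.
\end{equation}
Given matrices $U_1,U_2$ and a real $\beta\neq0$, the error signal and the measured gradient estimate are
\begin{equation}\label{eq:estimate}
\delta\xi_\inn\coloneqq\beta\,\Pi^{-1}U_2c,\qquad
D_\beta\coloneqq-f^\dagger U_1\Sigma^{-1}\,\frac{\delta\xi_\out-\Gamma\,\delta\xi_\inn}{\beta}.
\end{equation}
The signal does not involve $f$, so one feedback experiment serves all parameters. The theorem of Ref.~\cite{sb} states that $G^\dagger=U_1GU_2+\mathcal{O}(g)$ implies $\partial_\theta C=D_\beta+\mathcal{O}(g,\beta)$.

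\subsection{Comparison with a linear reference system}

The drive needed to hold the device at a displacement $z$ is $F_\theta(\bar\xi+z)-F_\theta(\bar\xi)$. We ask that some matrix $K$ predict the displacement from the drive with relative error $\epsilon$:
\begin{equation}\label{eq:compare}
\bigl|\,z-K\bigl[F_\theta(\bar\xi+z)-F_\theta(\bar\xi)\bigr]\bigr|\le\epsilon\,|z| .
\end{equation}
Lemma~\ref{lem:compare} bounds the gradient error in terms of $\epsilon$ and the symmetry defect $K^\dagger-U_1KU_2$. The two results correspond to two choices of $K$.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}l}
\hline
Reference system & $\epsilon$ & Symmetry defect & Result\\
\hline
Device linearized at $\bar\xi$ & $\mathcal{O}(\beta)$ & $\mathcal{O}(g)$, by hypothesis & Theorem~\ref{theo:main}\\
Optical device at $g=0$ & $\mathcal{O}(g)$ & $0$, because $H^\T=H$ & Proposition~\ref{prop:optical}\\
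\hline
\end{tabular}
\end{center}
The second choice is available whenever $F_\theta$ is the sum of an invertible linear part with an exact symmetry and $g$ times a locally Lipschitz function. This includes the two-ring waveguide model of Ref.~\cite{sb}.

\subsection{Connection to earlier derivations}

The learning rule and the statement of the general theorem are due to Ref.~\cite{sb}. The closest earlier proof is that of Scellier et al.~\cite{vf}, who differentiate the fixed-point equation in $\theta$ and in $\beta$ and compare the inverse Jacobian with its transpose. The resulting bias is analyzed further in Refs.~\cite{laborieux,scurria}. Reference~\cite{bosch} allows general intertwining matrices, but concerns exact symmetries and, for nonlinear systems, infinitesimal nudges. That linear reciprocal devices tolerate a finite feedback amplitude is well known~\cite{hughes,tuuva,bosch}. It is the case of Lemma~\ref{lem:compare} in which $\epsilon$ and the defect both vanish.

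Our ingredients are also classical. Treating a parameter shift as a source is the compensation theorem of circuit theory. Inequalities like Eq.~\eqref{eq:compare} appear in the contraction proof of the inverse function theorem and in Graves' mapping theorem~\cite{graves}. Moving $K$ across an inner product is the step common to all adjoint methods.

Our contribution is to run the argument with a free reference matrix in place of the Green's function. For the general theorem, whose original proof is already short, the saving is modest: two lemmas become two uses of one inequality, and the scattering matrix drops out. For the optical rules, the longest part of the original proof disappears, namely the block structure of the Jacobian and the series for its inverse.

\section{Case studies}

\subsection{Self-Kerr networks}

For $\varphi_j(a)=|a_j|^2a_j$, we can bound $\epsilon$ without knowing the steady states. Let $\gamma\coloneqq\min_j(\kappa_j+\kappa_j')/2$, and let $P$ exceed $|\sqrt{\kappa}\,a_\inn|$ in both phases. From $|\im(a^\dagger Ha)|\ge\gamma|a|^2$ we get $\|H^{-1}\|\le1/\gamma$. Since $a^\dagger\varphi(a)$ is real, multiplying Eq.~\eqref{eq:steady} by $\bar a^\dagger$ and taking imaginary parts places every steady state in the ball $|a|<P/\gamma$. On this ball $\varphi$ has Lipschitz constant $3P^2/\gamma^2$, so
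\begin{equation}
\epsilon\le3|g|P^2/\gamma^3 .
\end{equation}
For loss rates of order $\bar\kappa$, this is proportional to the scaling variable $g|a_\inn|^2/\bar\kappa^2$ of Ref.~\cite{sb}. It is a worst-case bound and does not certify the stronger nonlinearities simulated there.

\subsection{Sharpness of the bounds}

For $F_\theta(\xi)=G^{-1}\xi+\theta f$, the error is exactly $-f^\dagger(G^\dagger-U_1GU_2)c$, by Eq.~\eqref{eq:identity} below. The symmetry defect therefore cannot be removed from the general bound.

For the optical bound, take one mode with $H=\theta-i\gamma$ at $\theta=0$, a parametric term $\varphi(a)=ia^*$, and $0<g<\gamma$. Choose the drive and the cost so that $\bar a=i$ and $\sqrt{\kappa}\,e=1$. Equation~\eqref{eq:steady} then gives $\partial_\theta\bar a=1/(\gamma-g)$ and $b=i/(\gamma+g)$, so the error is
\begin{equation}
\frac{2}{\gamma-g}-\frac{2}{\gamma+g}=\frac{4g}{\gamma^2-g^2}.
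\end{equation}
Proposition~\ref{prop:optical} bounds it by $4g/[\gamma(\gamma-g)]$. The ratio of the two tends to one as $g\to0$.

\section{Conclusion}

The gradient formula of Scattering Backpropagation holds whenever the response of a device is close to that of some nearly reciprocal linear system. Stated this way, it has a proof of a few lines, and its hypothesis is immediate for weakly nonlinear optical networks. For such networks, the feedback amplitude affects the error bound only through the range of field amplitudes that the experiment explores.

\section{Methods}

\subsection{Conventions}

The state space is either $\mathbb{R}^m$ or the real vector space $\{(a,a^*):a\in\mathbb{C}^N\}$. In both cases, the differential of a real cost is $dC=(d\xi_\out)^\dagger\,\partial C/\partial\xi_\out^*$. The matrices $\Pi,\Gamma,\Sigma$ preserve the state space and, like $\xi_\inn$, do not depend on $\theta$. The matrices $U_1,U_2$ are arbitrary, provided that $U_2c$ lies in the state space so that the error signal can be injected.

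We assume that $F$ and $C$ are continuously differentiable in the real sense, with $F$ jointly so in $(\theta,\xi)$, and that $G$ exists. The implicit function theorem serves only to define the quantities being compared. It supplies a differentiable branch $\bar\xi(\theta)$ and, for small $\beta$, a feedback steady state $\bar\xi+\delta\bar\xi$ close to $\bar\xi$.

Set $u\coloneqq\partial_\theta\bar\xi$ and $v\coloneqq\delta\bar\xi/\beta$. The chain rule and the relation $\delta\xi_\out=\Gamma\,\delta\xi_\inn+\Sigma\,\delta\bar\xi$ give
\begin{equation}\label{eq:two}
\frac{\partial C}{\partial\theta}=u^\dagger c,\qquad D_\beta=-f^\dagger U_1v .
\end{equation}

\subsection{Gradient approximation for general systems}

\begin{lem}[Linear comparison]\label{lem:compare}
Let $K$ be a matrix and $0\le\epsilon<1$. Suppose that Eq.~\eqref{eq:compare} holds for $z=\delta\bar\xi$ and for all sufficiently small $z$. Then
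\begin{equation}\label{eq:bound}
\left|\frac{\partial C}{\partial\theta}-D_\beta\right|\le
\Bigl(\|K^\dagger-U_1KU_2\|+\frac{\epsilon}{1-\epsilon}\,\|K\|\bigl(1+\|U_1\|\|U_2\|\bigr)\Bigr)|f|\,|c| .
\end{equation}
\end{lem}

\begin{proof}
For $z=\delta\bar\xi$, the square bracket in Eq.~\eqref{eq:compare} equals $\Pi\,\delta\xi_\inn=\beta U_2c$. For $z=\bar\xi(\theta+h)-\bar\xi(\theta)$ the input is unchanged, so the bracket equals $F_\theta(\bar\xi+z)-F_{\theta+h}(\bar\xi+z)=-hf+o(h)$. Dividing by $|\beta|$ and $|h|$ respectively, and letting $h\to0$, we obtain
\begin{equation}
|v-KU_2c|\le\epsilon|v|,\qquad |u+Kf|\le\epsilon|u| .
\end{equation}
By the triangle inequality, $|x-y|\le\epsilon|x|$ implies $|x-y|\le\frac{\epsilon}{1-\epsilon}|y|$. The two left-hand sides are thus at most $\frac{\epsilon}{1-\epsilon}|KU_2c|$ and $\frac{\epsilon}{1-\epsilon}|Kf|$. The claim follows from Eq.~\eqref{eq:two} by bounding each term in the identity
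\begin{equation}\label{eq:identity}
u^\dagger c+f^\dagger U_1v=(u+Kf)^\dagger c+f^\dagger U_1(v-KU_2c)-f^\dagger(K^\dagger-U_1KU_2)c .
\end{equation}
\end{proof}

For the general theorem we assume, as in Ref.~\cite{sb}, a quadratic Taylor remainder,
\begin{equation}\label{eq:taylor}
|F_\theta(\bar\xi+z)-F_\theta(\bar\xi)-G^{-1}z|\le M|z|^2\qquad\text{for }|z|\le r .
\end{equation}
This holds for every twice continuously differentiable $F_\theta$. We choose $r>0$ so small that $M\|G\|r\le1/2$.

\begin{theo}[Gradient approximation; Theorem D.1 of Ref.~\cite{sb}]\label{theo:main}
Consider the system~\eqref{eq:general} with the error signal~\eqref{eq:estimate}, and let $\beta$ be small enough that $|\delta\bar\xi|\le r$. Then
\begin{equation}\label{eq:main}
\left|\frac{\partial C}{\partial\theta}-D_\beta\right|\le
\Bigl(\|G^\dagger-U_1GU_2\|+4|\beta|M\|G\|^2|GU_2c|\bigl(1+\|U_1\|\|U_2\|\bigr)\Bigr)|f|\,|c| .
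\end{equation}
In particular, the quasi-symmetry $G^\dagger=U_1GU_2+\mathcal{O}(g)$ implies
\begin{equation}
\frac{\partial C}{\partial\theta}=-\left(\frac{\partial F_\theta}{\partial\theta}(\bar\xi)\right)^{\!\dagger}U_1\Sigma^{-1}\,\frac{\delta\xi_\out-\Gamma\,\delta\xi_\inn}{\beta}+\mathcal{O}(g,\beta),
\end{equation}
uniformly as long as $M$, $\|G\|$, $|f|$ and $|c|$ remain bounded.
\end{theo}

\begin{proof}
Take $K=G$. By Eq.~\eqref{eq:taylor}, the left-hand side of Eq.~\eqref{eq:compare} is at most $M\|G\||z|^2$ for $|z|\le r$. Put $\epsilon_0\coloneqq M\|G\||\delta\bar\xi|\le1/2$. Lemma~\ref{lem:compare} applies with every $\epsilon\in(\epsilon_0,1)$, so Eq.~\eqref{eq:bound} also holds with $\epsilon_0$. At $z=\delta\bar\xi$, the same estimate gives $|\delta\bar\xi-\beta GU_2c|\le|\delta\bar\xi|/2$, and hence $|\delta\bar\xi|\le2|\beta||GU_2c|$. Therefore $\epsilon_0/(1-\epsilon_0)\le4|\beta|M\|G\||GU_2c|$.
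\end{proof}

\subsection{Gradient approximation for optical systems}

\begin{prop}[Optical learning rules]\label{prop:optical}
Consider the system~\eqref{eq:optical} with $H=H^\T$ invertible. Inject $\delta a_\inn=\omega\beta e$, where $|\omega|=1$ and $\beta\neq0$ is any real number, and let $\bar a+\beta b$ be a resulting steady state. Suppose that $\varphi$ is continuously differentiable and $L$-Lipschitz on an open set containing both steady states, and that $\epsilon\coloneqq|g|L\|H^{-1}\|<1$. Then
\begin{equation}\label{eq:opticalbound}
\left|\frac{\partial C}{\partial\theta}-2\re\bigl[i\omega^*\,b^\T H'\bar a\bigr]\right|
\le\frac{4\epsilon}{1-\epsilon}\,\|H^{-1}\|\,|H'\bar a|\,|\sqrt{\kappa}\,e| .
\end{equation}
\end{prop}

\begin{proof}
The real derivative $D\varphi$ satisfies $|Hz+gD\varphi(\bar a)z|\ge(1-\epsilon)|z|/\|H^{-1}\|$, so $G$ exists and the gradient is defined. Apply Lemma~\ref{lem:compare} with $\xi=(a,a^*)$, $\Gamma=\mathbf{I}$, $\Pi=\Sigma=\diag(\sqrt{\kappa},\sqrt{\kappa})$ and
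\begin{equation}
K=\begin{pmatrix}iH^{-1}&0\\0&(iH^{-1})^*\end{pmatrix},\qquad
U_1=U_2=U=\begin{pmatrix}0&\omega\mathbf{I}\\\omega^*\mathbf{I}&0\end{pmatrix}.
\end{equation}
Since $K$ inverts the linear part of $F_\theta$, the vector on the left of Eq.~\eqref{eq:compare} consists of the right-hand side of Eq.~\eqref{eq:subtract} and its conjugate. Hence Eq.~\eqref{eq:compare} holds with the stated $\epsilon$. Conjugation by $U$ exchanges the two blocks of $K$, and so does taking the adjoint, because $H^\T=H$. Thus $K^\dagger=UKU$.

It remains to read off the quantities in the lemma. The upper halves of $f$, $c$ and $v$ are $-iH'\bar a$, $\sqrt{\kappa}\,e^*$ and $b$, and the lower halves are their conjugates. Equations~\eqref{eq:estimate} and \eqref{eq:two} therefore give $\delta a_\inn=\omega\beta e$ and $D_\beta=2\re[i\omega^*b^\T H'\bar a]$. Finally, $\|U\|=1$, $\|K\|=\|H^{-1}\|$ and $|f||c|=2|H'\bar a||\sqrt{\kappa}\,e|$.
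\end{proof}

The choice $\omega=-i$ corresponds to $U=\sigma_y$ and gives the rules~\eqref{eq:rules}. The choice $\omega=1$ corresponds to $U=\sigma_x$ and gives $-2\im[b^\T H'\bar a]$, the second family of rules in Ref.~\cite{sb}. As long as the two steady states remain in a bounded set, the right-hand side of Eq.~\eqref{eq:opticalbound} is $\mathcal{O}(g)$ uniformly in $\beta$. This implies the $\mathcal{O}(g,\beta)$ estimate stated there.

\begin{rem}[Quasi-reciprocity]
We did not use the quasi-reciprocity of the optical Green's function, but it follows from the same inequality. Putting $z=tGw$ in Eq.~\eqref{eq:compare} and letting $t\to0$ gives $|Gw-Kw|\le\epsilon|Gw|$ for all $w$ in the state space. Complexifying that space preserves operator norms, so $\|G-K\|\le\frac{\epsilon}{1-\epsilon}\|H^{-1}\|$. Together with $K^\dagger=UKU$, this yields $\|G^\dagger-UGU\|\le\frac{2\epsilon}{1-\epsilon}\|H^{-1}\|$.
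\end{rem}

\begin{thebibliography}{99}

\bibitem{director} S.~W. Director and R.~A. Rohrer, The generalized adjoint network and network sensitivities, IEEE Trans. Circuit Theory \textbf{16}, 318 (1969).

\bibitem{hughes} T.~W. Hughes, M. Minkov, Y. Shi, and S. Fan, Training of photonic neural networks through in situ backpropagation and gradient measurement, Optica \textbf{5}, 864 (2018).

\bibitem{wanjura} C.~C. Wanjura and F. Marquardt, Fully nonlinear neuromorphic computing with linear wave scattering, Nat. Phys. \textbf{20}, 1434 (2024).

\bibitem{tuuva} T. Tuuva and R. Fleury, Training of scattering neural networks based on coupled electromagnetic dipoles, arXiv:2611.41432 (2026).

\bibitem{almeida} L.~B. Almeida, A learning rule for asynchronous perceptrons with feedback in a combinatorial environment, in \emph{Proc. IEEE First International Conference on Neural Networks} (1987).

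\bibitem{pineda} F.~J. Pineda, Generalization of back-propagation to recurrent neural networks, Phys. Rev. Lett. \textbf{59}, 2229 (1987).

\bibitem{ep} B. Scellier and Y. Bengio, Equilibrium Propagation: Bridging the gap between energy-based models and backpropagation, Front. Comput. Neurosci. \textbf{11}, 24 (2017).

\bibitem{vf} B. Scellier, A. Goyal, J. Binas, T. Mesnard, and Y. Bengio, Generalization of Equilibrium Propagation to vector field dynamics, arXiv:1808.04873 (2018).

\bibitem{nep} K. Sajnok and M. Matuszewski, Near-Equilibrium Propagation training in nonlinear wave systems, arXiv:2510.16084 (2025).

\bibitem{bosch} C. B\"osch, Y. Gediz, C.~C. Wanjura, and H.~E. T\"ureci, Unifying physical backpropagation, arXiv:2608.11585 (2026).

\bibitem{sb} N. Dal Cin, F. Marquardt, and C.~C. Wanjura, Training nonlinear optical neural networks with Scattering Backpropagation, arXiv:2508.11750 (2025).

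\bibitem{laborieux} A. Laborieux and F. Zenke, Improving equilibrium propagation without weight symmetry through Jacobian homeostasis, arXiv:2309.02214 (2023).

\bibitem{scurria} A.~E. Scurria, D. Vanden Abeele, B.~M. Mognetti, and S. Massar, Equilibrium Propagation for non-conservative systems, arXiv:2602.03670 (2026).

\bibitem{graves} L.~M. Graves, Some mapping theorems, Duke Math. J. \textbf{17}, 111 (1950).

\end{thebibliography}

\end{document}
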